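# Temporal Chaos of Separately Fitted Deep Survival Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A time-varying conditional average treatment effect on survival can be estimated by fitting one neural network at each of $J$ times. The available bound on the risk of the resulting time-normalized contrasts is $J^2$ times the level risk. This bound treats adjacent fits as unrelated, although only a fraction of order $1/J$ of the subjects change status between them. For projection estimators the true factor is $J$. We show that deep networks attain the factor $J^2$.

We study exact least squares over ReLU networks with at most $s$ finite-precision parameters and unrestricted depth, in a trial with no treatment effect. For most sizes $s$ and for $J=o(s/\log n)$, fits at adjacent times are asymptotically uncorrelated. Their contrast risk therefore agrees to first order with that of fits to independent data sets. The proof needs no description of the optimal network. It shows that the minimized training loss is superconcentrated, because a network can scramble its own input at constant cost. As a further consequence, almost all of the variance of the fit lies in Hoeffding components of polynomially high order.

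## 1 Introduction

For a survival outcome, the benefit of a treatment depends on the patient and on when it is assessed. The conditional average treatment effect (CATE) $\tau_0(\mathbf x;t)$ is the difference between the treated and control survival probabilities at time $t$ for covariates $\mathbf x$. Its temporal contrasts $\tau_0(\mathbf x;t')-\tau_0(\mathbf x;t)$ show when a benefit emerges and whether it lasts. The simplest way to estimate them is to fit a learner separately at each of $J$ times and subtract adjacent fits.

Flexible estimators of survival CATEs include forests at a fixed horizon (Cui et al., 2023), targeted learners of the whole curve (Pryce et al., 2026), and multi-output networks (Sun et al., 2026). The closest work is Ghosal et al. (2026), who combine the sparse networks of Schmidt-Hieber (2020) with a spline basis in time. Their bound on the contrast risk of this joint estimator does not grow with $J$, whereas their bound for separate networks grows as $J^2$. As they point out, this compares two upper bounds, and the second makes no use of the dependence between fits.

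However, that dependence is strong at the level of the data. Between adjacent times, a fraction of order $1/J$ of the subjects leave the risk set, and all other responses barely move. A projection estimator inherits this continuity and pays a factor of only $J$. The simulations of Ghosal et al. (2026) suggest $J^2$ for networks, but randomness in training could produce the same pattern. This leads to our question. *If optimization error is removed entirely, does a deep network fitted at one time resemble the network fitted a moment earlier?*

Breiman (1996) listed neural networks among the unstable procedures on heuristic and empirical grounds. In probability, the loss of correlation under a small perturbation is called noise sensitivity (Benjamini et al., 1999) or chaos. Chatterjee (2014) showed that, for Gaussian fields, chaos of the maximizer is equivalent to superconcentration of the maximum. Chaos has been proved for spin-glass ground states (Chen et al., 2018), top eigenvectors (Bordenave et al., 2020), and last-passage geodesics (Ganguly and Hammond, 2024). These proofs rely on detailed knowledge of the respective models. We know of no such result for least-squares networks, whose optimal value is not known even to leading order.

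Our contributions are threefold. First, we show that the optimal reduction in squared error, which is of order $s\log n$, fluctuates by only $O(\log n)$ given the responses, for most network sizes $s$. The proof joins two existing ideas: the argument of Dekking and Host (1991) for branching random walks, and the expander construction of Margulis (1973) and Gabber and Galil (1981). Second, we deduce that the fit decorrelates over any time gap much longer than $\log n/s$. This gives the order and the leading constant of the contrast risk relative to the level risk. Survival pseudo-outcomes are discrete, so the Gaussian equivalence does not apply, and we replace it by a convexity argument that uses both treatment arms. Third, we draw consequences for subsampled ensembles.

Section 2 introduces the data and the network class, and Section 3 defines the estimators and risks. Section 4 states the results. Section 5 discusses their scope, including the difference between our network class and that of Ghosal et al. (2026). All proofs are in the Appendix.

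*Notation.* We write $\|f\|$ and $\langle f,g\rangle$ for the norm and inner product of $L_2(P_{\mathbf X})$, $\mathbb I(\cdot)$ for an indicator, and $z_+=\sigma(z)=\max(z,0)$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the fixed quantities in Assumptions 4.1 and 4.2. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. All statements are for sufficiently large $n$.

## 2 Methodological Framework

### 2.1 Pseudo-Outcomes

Subject $i$ has covariates $\mathbf X_i\in[0,1]^d$, treatment $W_i\in\{0,1\}$, event time $T_i$ and censoring time $C_i$. Subjects are independent and identically distributed. Let $U_i=T_i\wedge C_i$ and $Y_i(t)=\mathbb I(U_i>t)$. For arm $w$, let $S^w$ and $G^w$ be the conditional survival functions of $T$ and $C$, and let $e^w$ be the propensity. Under unconfoundedness and independent censoring, $\tau_0=S^1-S^0$. As in Ghosal et al. (2026), we regress on $\mathbf X_i$ the pseudo-outcome

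$$
\varphi_i(t)=S^1(\mathbf X_i;t)-S^0(\mathbf X_i;t)+\frac{2W_i-1}{e^{W_i}(\mathbf X_i)}\left\{\frac{Y_i(t)}{G^{W_i}(\mathbf X_i;t)}-S^{W_i}(\mathbf X_i;t)\right\},
$$

whose conditional mean is $\tau_0(\mathbf X_i;t)$. Time ranges over a fixed window $\mathcal T=[t_{\min},t_{\max}]$. We use the true nuisance functions, so none of the instability below is caused by estimating them.

### 2.2 Network Class

Write $\sigma_{\mathbf v}(\mathbf z)=\sigma(\mathbf z-\mathbf v)$, applied componentwise. A network is a function

$$
\psi=\mathcal W_L\circ\sigma_{\mathbf v_L}\circ\cdots\circ\mathcal W_1\circ\sigma_{\mathbf v_1}\circ\mathcal W_0:[0,1]^d\to\mathbb R,\qquad L\ge1 .
$$

Its *size* is the total number of nonzero entries in the matrices $\mathcal W_l$ and shifts $\mathbf v_l$.

**Definition 2.1 (Finite-Precision Networks).** For an integer $b$, let $\Theta=2^{-b}\mathbb Z\cap[-1,1]$. The class $\mathcal N_s$ consists of the functions $\tanh\circ\psi$, where $\psi$ is a network of size at most $s$, of any depth and widths, with all entries in $\Theta$.

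Ghosal et al. (2026) allow real entries and cap the depth $L$ at a power of $\log n$. Exchanging the cap for finite precision costs only logarithmic factors in their fixed-time risk bound. Indeed, rounding their entries to $O(L\log n)$ bits changes a network by at most $1/n$ (Schmidt-Hieber, 2020, proof of Lemma 5). An entry of that length can be split into $b$-bit blocks and implemented with $O(L^2)$ entries from $\Theta$ when $b\asymp\log n$. This comparison serves only for interpretation and is not used in the proofs.

## 3 Estimation

The separate estimator is an exact minimizer

$$
\widehat\tau(\cdot;t)\in\operatorname*{arg\,min}_{f\in\mathcal N_s}\sum_{i=1}^n\{\varphi_i(t)-f(\mathbf X_i)\}^2 .
$$

Let $\omega$ be a random seed independent of the data, and let $\mathcal H_t$ be generated by $\omega$ and $\{\mathbf X_i,W_i,Y_i(t)\}_{i\le n}$. Ties may be broken by any rule that makes $\widehat\tau(\cdot;t)$ measurable with respect to $\mathcal H_t$. In particular, the same seed may be used at all times.

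Take an equally spaced grid $t_{\min}=t_1<\dots<t_J=t_{\max}$ with gap $h_J$. The level and contrast risks of Ghosal et al. (2026) are

$$
R_1(t)=\mathbb E\|(\widehat\tau-\tau_0)(\cdot;t)\|^2,\qquad R_J=\frac1J\sum_{j=1}^JR_1(t_j),
$$

$$
R_{\Delta,J}=\frac1{J-1}\sum_{j=1}^{J-1}\mathbb E\left\|\frac{(\widehat\tau-\tau_0)(\cdot;t_{j+1})-(\widehat\tau-\tau_0)(\cdot;t_j)}{h_J}\right\|^2 .
$$

The triangle inequality gives $R_{\Delta,J}\lesssim J^2R_J$, which is the bound in question.

Our analysis goes through the *gain*, the reduction in squared error achieved by the best network on $N$ subjects:

$$
\Phi_{N,s}(t)=\max_{f\in\mathcal N_s}\sum_{i=1}^N\{2\varphi_i(t)f(\mathbf X_i)-f(\mathbf X_i)^2\}.
$$

The expected benefit of a constant number of additional parameters is the *marginal gain*

$$
\Gamma_s(t)=\mathbb E\{\Phi_{n+1,s+112d}(t)-\Phi_{n+1,s}(t)\}\ge0. \tag{3.1}
$$

Subject $n+1$ is an auxiliary independent subject whose covariates serve as a test point.

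## 4 Theoretical Properties

We first bound the fluctuations of the gain. We then prove that the fits decorrelate, and finally derive the contrast risk.

**Assumption 4.1 (Null Trial).** We have $d\ge2$, $\mathbf X\sim\operatorname{Unif}[0,1]^d$ and $W\sim\operatorname{Bernoulli}(1/2)$, and $\mathbf X,W,T,C$ are mutually independent. On $\mathcal T$, the function $Q(t)=\mathbb P(U>t)$ is continuously differentiable with $Q'<0$, and $Q(t)\notin\{0,1/2,1\}$.

**Assumption 4.2 (Network Size and Precision).** For fixed $\kappa\in(0,1/2]$ and $C_b>1$,

$$
n^\kappa\le s_0\le n^{1-\kappa},\qquad s\in\mathcal S_n=\{s_0,\dots,2s_0-1\},\qquad \log_2n\le b\le C_b\log_2n .
$$

Under Assumption 4.1, $\tau_0\equiv0$, so all estimated temporal variation is spurious. With $G(t)=\mathbb P(C>t)$,

$$
\varphi_i(t)=(2W_i-1)\,\frac{2\{Y_i(t)-Q(t)\}}{G(t)} . \tag{4.1}
$$

If $Q$ crosses $1/2$, the results apply to any closed subwindow that avoids the crossing.

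As a benchmark, take orthonormal functions $e_1,\dots,e_D$ and the projection estimator $n^{-1}\sum_{i,l}\varphi_i(t)e_l(\mathbf X_i)e_l$. Its increment from $t$ to $t'$ has expected squared norm

$$
\frac Dn\,\mathbb E\{\varphi_1(t')-\varphi_1(t)\}^2\asymp\frac Dn\,(t'-t).
$$

For this estimator, $R_{\Delta,J}\asymp JR_J$.

**Theorem 4.3 (Level Risk and Superconcentration).** Under Assumptions 4.1 and 4.2, the following hold uniformly in $t\in\mathcal T$.

(i) For every $s\in\mathcal S_n$, $R_1(t)\asymp s\log n/n$ and $\mathbb E\Phi_{n+1,s}(t)\asymp s\log n$.

(ii) For every $s\in\mathcal S_n$,

$$
\mathbb E\Big|\Phi_{n+1,s}(t)-\mathbb E\{\Phi_{n+1,s}(t)\mid\varphi_1(t),\dots,\varphi_{n+1}(t)\}\Big|\le1152\,d^5\,\Gamma_s(t).
$$

(iii) $s_0^{-1}\sum_{s\in\mathcal S_n}\Gamma_s(t)\le C\log n$.

The gain of a linear sieve behaves like a chi-squared variable, with fluctuations of the order of the square root of its mean. For most network sizes, parts (ii) and (iii) replace this square root by a logarithm.

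The reason is that a network can fold its input by a measure-preserving map using $112d$ parameters, and then fit the folded data. If the gain varied much from one design to another, choosing the best of a few folds would improve it considerably. Such an improvement cannot recur at most sizes, because the total gain is $O(s\log n)$.

**Theorem 4.4 (Temporal Chaos).** Under Assumptions 4.1 and 4.2, for every $s\in\mathcal S_n$ and all $t<t'$ in $\mathcal T$,

$$
\frac{\mathbb E\big\|\mathbb E\{\widehat\tau(\cdot;t')\mid\mathcal H_t\}\big\|^2}{\mathbb E\|\widehat\tau(\cdot;t')\|^2}
\le C\left\{\frac{1+\Gamma_s(t')}{\sqrt{(t'-t)\,s\log n}}+\sqrt{\frac{s\log n}n}\right\}.
$$

The left side is the share of the fit at time $t'$ that can be predicted from all covariates, all treatments and the risk set at time $t$. For sizes with $\Gamma_s(t')\lesssim\log n$, it vanishes as soon as $(t'-t)s/\log n\to\infty$. Thus a polynomially small fraction of departures from the risk set makes the fit unpredictable.

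**Theorem 4.5 (Contrast Risk of Separate Fits).** Suppose Assumptions 4.1 and 4.2 hold, and fix $\varepsilon\in(0,1)$. For every $J\ge2$, the following hold for all but a fraction $\varepsilon$ of the sizes $s\in\mathcal S_n$.

(i) For a constant $c_\varepsilon>0$,

$$
c_\varepsilon\,J\min\Big(J,\frac s{\log n}\Big)\frac{s\log n}n\le R_{\Delta,J}\le CJ^2\,\frac{s\log n}n .
$$

(ii) Moreover,

$$
\left|\frac{h_J^2R_{\Delta,J}}{2R_J}-1\right|\le C\left\{\Big(\frac{J\log n}{\varepsilon^2s}\Big)^{1/4}+\Big(\frac{s\log n}n\Big)^{1/4}+\frac1J\right\}.
$$

The exceptional set of sizes is deterministic and may depend on $n$ and $J$.

Part (i) shows that the $J^2$ bound is sharp for $J\lesssim s/\log n$. By part (ii), $R_{\Delta,J}=\{2+o(1)\}R_J/h_J^2$ when $J\to\infty$ and $J=o(s/\log n)$. To first order, this is the risk of using a fresh sample at every time.

If $s\ge(n\log n)^{1/3}$, part (i) determines when separate fitting works. Along nonexceptional sizes, $R_{\Delta,J}\to0$ if and only if $J^2s\log n/n\to0$. A projection estimator with the same level risk needs only $Js\log n/n\to0$.

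Part (i) also gives a lower bound to set against the joint estimator. With their optimal spline dimension $m$, the joint bound of Ghosal et al. (2026) is $m^2s/n$ up to logarithmic factors. Separate fits over $\mathcal N_s$ have larger risk once $J\min(J,s)$ exceeds $m^2$ by more than such factors. When $s\gg m$, this is the condition $J\gg m$ that they obtained by comparing upper bounds.

We turn to subsampled ensembles. Replace $n$ by a subsample size $r$ throughout, and break ties by a fixed ordering of $\mathcal N_s$. Let $V_k$ be the expected squared norm of the order-$k$ part of the Hoeffding decomposition of $\widehat\tau(\cdot;t)$, so that $R_1(t)=\sum_{k=0}^rV_k$.

**Corollary 4.6 (Hoeffding Spectrum).** Under these conventions and Assumptions 4.1 and 4.2, fix $t\in(t_{\min},t_{\max}]$ and $\varepsilon\in(0,1)$. For all but a fraction $\varepsilon$ of the sizes $s\in\mathcal S_r$, and every $k_0\ge1$,

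$$
\sum_{k=0}^re^{-k/k_0}V_k\le C_t\left\{\frac1\varepsilon\sqrt{\frac{k_0\log r}s}+\sqrt{\frac{s\log r}r}\right\}R_1(t).
$$

If $r\le(1-1/k_0)n$, the right side also bounds the risk of the average of the fits over all size-$r$ subsamples of $n$ subjects.

Here $V_1/r$ is the integrated single-overlap covariance on the CATE scale. Its share $V_1/R_1(t)$ is polynomially small, whereas for honest trees the first-order share is at least an inverse power of $\log r$ (Wager and Athey, 2018). The corollary also shows that averaging removes almost all of the noise, even when each subsample omits only a vanishing fraction of the data.

## 5 Discussion

The factor $J^2$ in the contrast risk of separate networks can arise from exact least squares alone. The mechanism needs a class of limited cardinality that is cheaply closed under composition with a few expanding maps. Composition is also the source of the approximation power of deep networks.

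Several cases remain open. Our theorems do not cover the class of Ghosal et al. (2026) itself, which has real weights and polylogarithmic depth. Each fold adds two layers, and averaging the marginal gain over polylogarithmically many depths is too weak for our argument. The risk conclusions hold for most sizes, and we do not know whether exceptional sizes exist. For $J\gg s/\log n$, the two sides of Theorem 4.5(i) do not match. Finally, a null trial suffices to show that a uniform upper bound is sharp, but we have not proved chaos under a heterogeneous effect or for gradient-trained networks.

## References

Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS* **90**.

Bolthausen, E., Deuschel, J.-D. and Zeitouni, O. (2011). Recursions and tightness for the maximum of the discrete, two dimensional Gaussian free field. *Electron. Commun. Probab.* **16**.

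Bordenave, C., Lugosi, G. and Zhivotovskiy, N. (2020). Noise sensitivity of the top eigenvector of a Wigner matrix. *Probab. Theory Related Fields* **177**.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Breiman, L. (1996). Heuristics of instability and stabilization in model selection. *Ann. Statist.* **24**.

Burger, M. (1991). Kazhdan constants for $SL(3,\mathbb Z)$. *J. Reine Angew. Math.* **413**.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Chen, W.-K., Handschy, M. and Lerman, G. (2018). On the energy landscape of the mixed even $p$-spin model. *Probab. Theory Related Fields* **171**.

Craven, P. and Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* **31**.

Cui, Y., Kosorok, M. R., Sverdrup, E., Wager, S. and Zhu, R. (2023). Estimating heterogeneous treatment effects with right-censored data via causal survival forests. *J. R. Stat. Soc. Ser. B* **85**.

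Dekking, F. M. and Host, B. (1991). Limit distributions for minimal displacement of branching random walks. *Probab. Theory Related Fields* **90**.

Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* **22**.

Ganguly, S. and Hammond, A. (2024). Stability and chaos in dynamical last passage percolation. *Commun. Amer. Math. Soc.* **4**.

Ghosal, S., Meng, X., Sun, Y. and Li, Y. (2026). Inference for heterogeneous treatment effects with deep survival learners. arXiv:2611.23090.

Margulis, G. A. (1973). Explicit constructions of concentrators. *Problems Inform. Transmission* **9**.

Pryce, M., Diaz-Ordaz, K., Keogh, R. H. and Vansteelandt, S. (2026). Targeted learning of heterogeneous treatment effect curves for right censored or left truncated time-to-event data. arXiv:2603.26502.

Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* **48**.

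Sun, Y., Kang, J. and Li, Y. (2026). Estimating heterogeneous treatment effects with survival outcomes via a deep survival learner. arXiv:2604.10398.

Wager, S. and Athey, S. (2018). Estimation and inference of heterogeneous treatment effects using random forests. *J. Amer. Statist. Assoc.* **113**.

## Appendix A: Proofs of Main Results

The following notation refers to the time at which the fit is computed.

| Notation | Meaning |
|---|---|
| $H$ | $s\log n$ |
| $y_i$, $\mathbf y$ | The pseudo-outcome of subject $i$, and the vector of all pseudo-outcomes |
| $a_1$, $a_0$ | $2(1-Q)/G$ and $2Q/G$, the magnitudes of $y_i$ inside and outside the risk set |
| $\overline a$, $\underline a$ | The larger and the smaller of $a_0$ and $a_1$ |
| $p_z$ | $\mathbb P(y_i=z)$ for $z\in\{\pm a_0,\pm a_1\}$ |
| $\mathbf A_j$ | $\mathbf A_0$ is the identity; for $1\le j\le d$, $\mathbf A_j$ adds $x_{j+1}$ to $x_j$, with indices modulo $d$ |
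| $\pi_j$ | $\pi_j(\mathbf x)=\operatorname{tri}(\mathbf A_j\mathbf x)$, where $\operatorname{tri}(z)=2\operatorname{dist}(z,\mathbb Z)$ acts componentwise |

By (4.1), $y_i$ is symmetric and independent of $\mathbf X_i$. Since $\overline a=(1+|1-2Q|)/G$, Assumption 4.1 gives, uniformly on $\mathcal T$,

$$
\overline a\le C,\qquad\underline a\ge c,\qquad\overline a-\max(\underline a,1)\ge c,\qquad p_z\ge c. \tag{A1}
$$

Each $\pi_j$ preserves the uniform law on $[0,1]^d$, because $\mathbf A_j$ preserves the uniform law on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$.

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $F$ is a square-integrable function of independent variables, and $F^{(i)}$ is its value when the $i$th variable is replaced by an independent copy, then

$$
\operatorname{Var}(F)\le\sum_i\mathbb E(F-F^{(i)})_+^2. \tag{A2}
$$

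We also need three lemmas, whose proofs come last.

**Lemma A.1 (Network Operations).** Let $s_0\le s\le3s_0$.

(a) $0\in\mathcal N_s\subseteq\mathcal N_{s+1}$ and $\log|\mathcal N_s|\le C_0H$.

(b) If $f\in\mathcal N_s$, then $f\circ\pi_j\in\mathcal N_{s+112d}$ for $0\le j\le d$.

(c) If $\tanh\circ\psi\in\mathcal N_s$ and $\theta\in\Theta$, then $\tanh\circ(\psi+\theta)\in\mathcal N_{s+2}$.

(d) Let $M\le n/2$ and $\theta\in[1/M,1]$ be powers of two. Suppose $\psi$ is a sum of at most $s/24$ symmetric tents in $x_1$ of height $\theta$, based on distinct intervals $[l/M,(l+1)/M]$. Then $\tanh\circ\psi\in\mathcal N_s$.

**Lemma A.2 (Expansion).** Let $d\ge2$ and $N\ge1$, and let $\mathbf A_j$ act on all $N$ points of $(\mathbb T^d)^N$ simultaneously. Under the uniform law, every bounded measurable $u:(\mathbb T^d)^N\to\mathbb R$ satisfies

$$
\mathbb E|u-\mathbb Eu|\le288\,d^4\sum_{j=1}^d\mathbb E|u\circ\mathbf A_j-u| .
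$$

**Lemma A.3 (Two Chords).** Let $\Psi:\mathbb R\to\mathbb R$ be convex. Let $\Lambda_+$ and $\Lambda_-$ be the slopes of its chords over $[-\underline a,\overline a]$ and $[-\overline a,\underline a]$, respectively. If $p$ is a subgradient of $\Psi$ at a point of $[-1,1]$, then

$$
|p-\Lambda_+|\le\frac{\overline a+1}{\overline a-\max(\underline a,1)}\,(\Lambda_+-\Lambda_-).
$$

### Proof of Theorem 4.3

Fix $t$, $N\in\{n,n+1\}$ and $s_0\le s\le3s_0$. Write $\Phi=\Phi_{N,s}(t)$, let $\widehat f$ be any maximizer, and put $\widehat f_i=\widehat f(\mathbf X_i)$.

*Part (i), upper bounds.* Let $\xi_{i,f}$ denote any of the six variables

$$
2y_if(\mathbf X_i),\qquad f(\mathbf X_i)^2,\qquad\{\mathbb I(y_i=z)-p_z\}f(\mathbf X_i),\quad z\in\{\pm a_0,\pm a_1\}.
$$

Each is bounded by $K|f(\mathbf X_i)|$ for a constant $K\ge2\overline a$. Define

$$
Z=\max_{f\in\mathcal N_s}\max_\xi\Big\{\Big|\sum_{i=1}^N(\xi_{i,f}-\mathbb E\xi_{i,f})\Big|-\frac N4\|f\|^2\Big\}\ge0 .
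$$

Take $\lambda=1/(4K^2)$. The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives

$$
\mathbb E\exp\{\pm\lambda(\xi_{i,f}-\mathbb E\xi_{i,f})\}\le\exp(\lambda\|f\|^2/4).
$$

Hence $\mathbb Ee^{\lambda Z}\le12|\mathcal N_s|$, and Lemma A.1(a) yields

$$
\mathbb P(Z>C_1H)\le e^{-H},\qquad\mathbb EZ^2\lesssim H^2. \tag{A3}
$$

By the definition of $Z$, $0\le\Phi\le2Z-N\|\widehat f\|^2/2$. Consequently,

$$
\Phi\le2Z,\qquad N\|\widehat f\|^2\le4Z,\qquad\sum_i\widehat f_i^{\,2}\le2\sum_iy_i\widehat f_i\le2Z,\qquad\Big|\sum_i\{\mathbb I(y_i=z)-p_z\}\widehat f_i\Big|\le2Z. \tag{A4}
$$

The upper bounds in (i) follow.

*Part (i), lower bounds.* Choose a power of two $M$ such that $\nu=N/M$ lies between $(\kappa/56)\log n$ and $(\kappa/28)\log n$, and put $k=\lceil\nu\rceil$. Call an interval $[l/M,(l+1)/M]$ *good* if exactly $k$ subjects have their first covariate in it, and all of them lie in its middle half and have $y_i>0$. This event has probability

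$$
\binom Nk(4M)^{-k}(1-1/M)^{N-k}\ge\Big(\frac\nu{4k}\Big)^ke^{-2\nu}\ge e^{-7\nu}\ge n^{-\kappa/4}.
$$

The number of good intervals therefore has mean at least $n^{1-\kappa/2}\ge n^{3/4}$. Changing one subject changes it by at most two, so its variance is $O(n)$ by (A2). With probability tending to one, there are at least $s$ good intervals.

Fix a power of two $\theta\le\min(1,\inf_{\mathcal T}\underline a)$, and place tents of height $\theta$ on $\lfloor s/24\rfloor$ good intervals. The resulting $f$ belongs to $\mathcal N_s$ by Lemma A.1(d). Each subject in these intervals contributes at least $\theta\tanh(\theta/2)$ to the gain, and all others contribute zero. Thus $\Phi\ge c_1H$ with probability tending to one.

It remains to show that this gain requires a large population norm. For $\lambda>0$ and $|f|\le1$, the symmetry of $y_i$ gives

$$
\mathbb Ee^{\lambda y_if(\mathbf X_i)}=\mathbb E\cosh\{\lambda y_if(\mathbf X_i)\}\le1+\|f\|^2\cosh(\lambda K).
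$$

By a union bound, with probability at least $1-e^{-H}$,

$$
\lambda\sum_iy_if(\mathbf X_i)\le(C_0+1)H+N\|f\|^2\cosh(\lambda K)\qquad\text{for all }f\in\mathcal N_s .
$$

Take $\lambda=2(C_0+2)/c_1$ and $f=\widehat f$. Since $2\sum_iy_i\widehat f_i\ge\Phi\ge c_1H$, we obtain $N\|\widehat f\|^2\ge H/\cosh(\lambda K)$ with probability tending to one. This proves (i).

*Part (ii).* Let $N=n+1$. Write $\Phi_s(\mathbf X,\mathbf y)$ for the gain as a function of the whole design and the responses. Lemma A.1(b) gives

$$
\max\{\Phi_s(\pi_j\mathbf X,\mathbf y),\Phi_s(\mathbf X,\mathbf y)\}\le\Phi_{s+112d}(\mathbf X,\mathbf y).
$$

The two variables on the left have the same law. As in Dekking and Host (1991), it follows that

$$
\mathbb E|\Phi_s(\pi_j\mathbf X,\mathbf y)-\Phi_s(\mathbf X,\mathbf y)|=2\,\mathbb E\{\Phi_s(\pi_j\mathbf X,\mathbf y)-\Phi_s(\mathbf X,\mathbf y)\}_+\le2\Gamma_s(t). \tag{A5}
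$$

For fixed $\mathbf y$, the function $u(\mathbf X)=\Phi_s(\pi_0\mathbf X,\mathbf y)$ is well defined on $(\mathbb T^d)^N$, and $u\circ\mathbf A_j=\Phi_s(\pi_j\mathbf X,\mathbf y)$. Using (A5) for $j$ and for $0$ gives $\mathbb E|u\circ\mathbf A_j-u|\le4\Gamma_s(t)$. Now apply Lemma A.2 conditionally on $\mathbf y$ and average over $\mathbf y$. Given $\mathbf y$, the variable $u$ has the same law as $\Phi_s(\mathbf X,\mathbf y)$, which proves (ii).

*Part (iii).* We average over the index, as Bolthausen et al. (2011) do for the Gaussian free field. By telescoping, monotonicity, (A3) and (A4),

$$
\sum_{s\in\mathcal S_n}\Gamma_s(t)\le112d\;\mathbb E\Phi_{n+1,3s_0}(t)\lesssim s_0\log n.\qquad\square
$$

### Proof of Theorem 4.4

Put $h=t'-t$, $N=n+1$, $\Gamma=\Gamma_s(t')$ and $g=\mathbb E\{\widehat\tau(\cdot;t')\mid\mathcal H_t\}$. If $hH<1$, the claim follows from Jensen's inequality, so assume $hH\ge1$.

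Responses now refer to time $t'$. Write $\Phi=\Phi_{N,s}(t')$ and $\overline\Phi=\mathbb E(\Phi\mid\mathbf y)$. Let $\widehat f$ be the first maximizer for all $N$ subjects in a fixed ordering of $\mathcal N_s$, so that $\widehat f$ is symmetric in the subjects. Let $\mathcal H$ be generated by $\mathcal H_t$ and $\{\mathbf X_N,W_N,Y_N(t)\}$. Given $\mathcal H$, each subject at risk at $t$ leaves the risk set by $t'$ independently, with probability

$$
q=1-Q(t')/Q(t)\asymp h,\qquad1-q\ge c .
$$

We establish

$$
\mathbb E\|g\|^2\lesssim\frac{\mathbb E\operatorname{Var}(\Phi\mid\mathcal H)}{nh}, \tag{A6}
$$

$$
\mathbb E\operatorname{Var}(\Phi\mid\mathcal H)\lesssim1+\sqrt{hH}\;\mathbb E\big|\Phi-\mathbb E(\overline\Phi\mid\mathcal H)\big|, \tag{A7}
$$

$$
\mathbb E\operatorname{Var}(\overline\Phi\mid\mathcal H)\lesssim h\,(1+\Gamma+H^2/n). \tag{A8}
$$

Theorem 4.3(ii) and (A8) give $\mathbb E|\Phi-\mathbb E(\overline\Phi\mid\mathcal H)|\lesssim1+\Gamma+H\sqrt{h/n}$. Substitution in (A7) and (A6) yields

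$$
\mathbb E\|g\|^2\lesssim\frac Hn\left\{\frac{1+\Gamma}{\sqrt{hH}}+\sqrt{\frac Hn}\right\}.
$$

Dividing by $R_1(t')\asymp H/n$ proves the theorem.

*Verification of (A6).* Let $\Psi(z)$ be the gain for $N$ subjects when $y_N$ is replaced by $z$. It is a maximum of affine functions of $z$, hence convex. Put $v=\widehat\tau(\mathbf X_N;t')\in[-1,1]$, the prediction made from the first $n$ subjects. Then

$$
\Phi_{n,s}(t')+2zv-v^2\le\Psi(z)\le\Phi_{n,s}(t')+z^2 .
$$

The two bounds agree at $z=v$, so $2v$ is a subgradient of $\Psi$ at $v$. This is a form of the leave-one-out lemma of Craven and Wahba (1979). Lemma A.3 and (A1) give

$$
|2v-\Lambda_+|\le C(\Lambda_+-\Lambda_-).
$$

The right side is linear in the chord slopes, so the inequality passes to conditional expectations. Let $\overline\Lambda_\pm=\mathbb E(\Lambda_\pm\mid\mathcal H)$. Since $\mathbb E(v\mid\mathcal H)=g(\mathbf X_N)$,

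$$
\mathbb E\|g\|^2=\mathbb E\,g(\mathbf X_N)^2\lesssim\mathbb E(\overline\Lambda_+^2+\overline\Lambda_-^2). \tag{A9}
$$

Conditional independence and Bessel's inequality give

$$
\operatorname{Var}(\Phi\mid\mathcal H)\ge\sum_{i=1}^N\operatorname{Var}\big[\mathbb E\{\Phi\mid\mathcal H,Y_i(t')\}\mid\mathcal H\big].
$$

The possible values of $y_N$ are $\{-a_0,a_1\}$ in the treated arm and $\{-a_1,a_0\}$ in the control arm. These are the endpoints of the two chords. The $N$th summand therefore equals $Y_N(t)q(1-q)(a_0+a_1)^2\overline\Lambda_\pm^2$, with one sign for each arm. The variables $\overline\Lambda_\pm$ are independent of $\{W_N,Y_N(t)\}$, and all summands have the same expectation. Hence

$$
\mathbb E\operatorname{Var}(\Phi\mid\mathcal H)\ge\tfrac12NQ(t)q(1-q)(a_0+a_1)^2\,\mathbb E(\overline\Lambda_+^2+\overline\Lambda_-^2).
$$

Together with (A9), this proves (A6).

*Verification of (A7).* Let $\Phi^{(i)}$ be the gain after resampling $Y_i(t')$ conditionally on $\mathcal H$. With $c_2=2(a_0+a_1)$,

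$$
|\Phi-\Phi^{(i)}|\le c_2,\qquad(\Phi-\Phi^{(i)})_+\le c_2|\widehat f_i| .
$$

The second bound follows by evaluating $\widehat f$ on the resampled data. Given the data, resampling changes $Y_i(t')$ with probability at most $q+I_i$, where $I_i=\mathbb I(t<U_i\le t')$. Define $V=\sum_i(q+I_i)\widehat f_i^{\,2}\le2N$.

Condition on $\{\mathbf X_i,W_i,Y_i(t')\}_{i\le N}$, which determines $\widehat f$ and $Z$. The $I_i$ are then independent, with success probabilities at most $\{Q(t)-Q(t')\}/\{1-Q(t')\}\le Ch$. The conditional mean of $e^V$ is thus at most $\exp(Ch\sum_i\widehat f_i^{\,2})$. By (A4), this is at most $e^{C_2hH}$ on $\{Z\le C_1H\}$. By (A3), $\mathbb E(V-C_2hH)_+\le1+2Ne^{-H}\le2$. For every event $E$, therefore,

$$
\mathbb E\{V\mathbb I(E)\}\le C_2hH\,\mathbb P(E)+2. \tag{A10}
$$

Put $F=\Phi-\mathbb E(\overline\Phi\mid\mathcal H)$ and $B=2c_2\sqrt{hH}$. Write $F=F_1+F_2$, where $F_1$ is $F$ clipped to $[-B,B]$. Then $\mathbb EF_1^2\le B\,\mathbb E|F|$. The remainder $F_2$ is a nondecreasing 1-Lipschitz function of $F$ that vanishes on $[-B,B]$. Since $c_2\le B/2$,

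$$
(F_2-F_2^{(i)})_+\le(\Phi-\Phi^{(i)})_+\,\mathbb I(|F|>B/2).
$$

Apply (A2) conditionally on $\mathcal H$, followed by (A10) and Markov's inequality. This gives

$$
\mathbb E\operatorname{Var}(F_2\mid\mathcal H)\lesssim1+hH\,\mathbb E|F|/B.
$$

Finally, $\mathbb E\operatorname{Var}(\Phi\mid\mathcal H)\le2\mathbb EF_1^2+2\mathbb E\operatorname{Var}(F_2\mid\mathcal H)$, which proves (A7).

*Verification of (A8).* Let $\mu_i=\mathbb E(\widehat f_i\mid\mathbf y)$. If $y_i$ is changed to $y_i'$, the gain falls by at most $2(y_i-y_i')\widehat f_i$. Integrating over the design shows that $\overline\Phi$ falls by at most $2(y_i-y_i')\mu_i$. By (A2) and the bound on the success probabilities of the $I_i$,

$$
\mathbb E\operatorname{Var}(\overline\Phi\mid\mathcal H)\lesssim\mathbb E\sum_i(q+I_i)\mu_i^2\lesssim h\,\mathbb E\sum_i\mu_i^2. \tag{A11}
$$

By symmetry, $\mu_i$ is the same for all $N_z$ subjects with $y_i=z$. Jensen's inequality gives

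$$
\mathbb E\sum_i\mu_i^2\le\mathbb E\sum_{z:N_z>0}\frac1{N_z}\Big(\sum_{i:y_i=z}\widehat f_i\Big)^2 .
$$

Each term is at most $N$, and $N_z\ge Np_z/2$ except with exponentially small probability. The last bound in (A4) therefore implies

$$
\mathbb E\sum_i\mu_i^2\lesssim1+\frac1N\,\mathbb E\Big\{\Big(\sum_i\widehat f_i\Big)^2+Z^2\Big\}. \tag{A12}
$$

To bound $\sum_i\widehat f_i$, write $\widehat f=\tanh\circ\psi$, and let $\ell(\theta)$ be the reduction in squared error achieved by $\tanh\circ(\psi+\theta)$. Then $|\ell'|,|\ell''|\le C_3N$, and

$$
\tfrac12\ell'(0)=\sum_i(y_i-\widehat f_i)(1-\widehat f_i^{\,2}).
$$

Choose $\theta\in\Theta$ within $1/n$ of $\ell'(0)/(C_3N)$. Lemma A.1(c) and Taylor's theorem give

$$
\Phi_{N,s+2}(t')-\Phi\ge\ell(\theta)-\ell(0)\ge\frac{\ell'(0)^2}{2C_3N}-\frac{C_3N}{2n^2}.
$$

Hence $\mathbb E\ell'(0)^2\lesssim N\Gamma+1$. By (A4), $|\sum_i\widehat f_i|\le|\ell'(0)|+|\sum_iy_i|+CZ$, so

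$$
\mathbb E\Big(\sum_i\widehat f_i\Big)^2\lesssim N\Gamma+N+H^2.
$$

Substitution in (A12) and (A11) proves (A8). $\square$

### Proof of Theorem 4.5

By Theorem 4.3(iii) and Markov's inequality, all but a fraction $\varepsilon$ of the sizes satisfy

$$
\frac1{J-1}\sum_{j=1}^{J-1}\Gamma_s(t_{j+1})\le\frac{C\log n}\varepsilon. \tag{A13}
$$

Fix such a size.

*Part (i).* The upper bound follows from Theorem 4.3(i) and the triangle inequality. For the lower bound, define

$$
v(t,t')=\mathbb E\big\|\widehat\tau(\cdot;t')-\mathbb E\{\widehat\tau(\cdot;t')\mid\mathcal H_t\}\big\|^2\le\mathbb E\|\widehat\tau(\cdot;t')-\widehat\tau(\cdot;t)\|^2 .
$$

The inequality holds because $\widehat\tau(\cdot;t)$ is $\mathcal H_t$-measurable. Let $\chi_i(t)$ be $Y_i(t)$ standardized to mean zero and variance one. Direct calculation gives

$$
\mathbb E\{\chi_i(t')\mid\mathcal H_t\}=e^{-\varrho/2}\chi_i(t),\qquad\varrho=\operatorname{logit}Q(t)-\operatorname{logit}Q(t')\asymp t'-t .
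$$

Expand $\widehat\tau(\cdot;t')=\sum_{I\subseteq\{1,\dots,n\}}c_I\prod_{i\in I}\chi_i(t')$. The coefficients $c_I\in L_2(P_{\mathbf X})$ depend only on the seed, the covariates and the treatments. By orthogonality,

$$
\mathbb E\big\|\mathbb E\{\widehat\tau(\cdot;t')\mid\mathcal H_t\}\big\|^2=\sum_Ie^{-|I|\varrho}\,\mathbb E\|c_I\|^2. \tag{A14}
$$

Thus, for fixed $t'$, $v(t,t')=\sum_I(1-e^{-|I|\varrho})\mathbb E\|c_I\|^2$ is a concave function of $\varrho$ that vanishes at zero.

Let $h_0=C_\varepsilon\log n/s$, which tends to zero. By (A13), at least a quarter of the indices $j$ satisfy both $t_{j+1}\ge t_{\min}+h_0$ and $\Gamma_s(t_{j+1})\le4C\log n/\varepsilon$. For these indices and sufficiently large $C_\varepsilon$, Theorem 4.4 gives

$$
v\{t_{j+1}-\max(h_J,h_0),\,t_{j+1}\}\ge R_1(t_{j+1})/2 .
$$

By concavity, $v(t_j,t_{j+1})\ge c\min(1,h_J/h_0)H/n$. Averaging over $j$ and dividing by $h_J^2$ proves (i).

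*Part (ii).* Let $g_j=\mathbb E\{\widehat\tau(\cdot;t_{j+1})\mid\mathcal H_{t_j}\}$. Expanding the squares gives

$$
h_J^2R_{\Delta,J}=\frac1{J-1}\sum_{j=1}^{J-1}\Big\{R_1(t_j)+R_1(t_{j+1})-2\,\mathbb E\langle\widehat\tau(\cdot;t_j),g_j\rangle\Big\}.
$$

By Theorem 4.3(i), the first two terms average to $2R_J\{1+O(1/J)\}$. By Cauchy–Schwarz, Theorem 4.4 and (A13), the average of the last term is at most

$$
C\,\frac Hn\left\{\frac1\varepsilon\sqrt{\frac{J\log n}s}+\sqrt{\frac Hn}\right\}^{1/2}
$$

in absolute value. Since $R_J\asymp H/n$, this proves (ii). $\square$

### Proof of Corollary 4.6

By Theorem 4.3(iii), all but a fraction $\varepsilon$ of the sizes satisfy $\Gamma_s(t)\le C\log r/\varepsilon$. Choose $h=c_t/k_0$ with $c_t$ small enough that $t-h\in\mathcal T$ and the value of $\varrho$ for the pair $(t-h,t)$ is at most $1/k_0$.

Expand each $c_I$ in an orthonormal product basis for the variables $(\mathbf X_i,W_i)$, built from one-subject bases that contain the constant function. Each resulting term involves all subjects in $I$, so its Hoeffding order is at least $|I|$. By (A14),

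$$
\sum_ke^{-k/k_0}V_k\le\sum_Ie^{-|I|\varrho}\,\mathbb E\|c_I\|^2=\mathbb E\big\|\mathbb E\{\widehat\tau(\cdot;t)\mid\mathcal H_{t-h}\}\big\|^2 .
$$

Theorem 4.4 now gives the first claim. The average over all subsamples is a complete $U$-statistic, whose risk is

$$
\sum_k\binom rk\binom nk^{-1}V_k\le\sum_k(r/n)^kV_k\le\sum_ke^{-k/k_0}V_k.\qquad\square
$$

### Proof of Lemma A.1

*Part (a).* The inclusions are immediate. Ignore hidden units with no nonzero outgoing weight, so that at most $s$ hidden units remain. The function is then determined by a list of at most $s$ entries, each specifying a unit or an ordered pair of units and a value in $\Theta$. Hence $|\mathcal N_s|\le\{(s+d+2)^2(2^{b+1}+1)\}^s$.

*Part (b).* Each coordinate of $\mathbf A_j\mathbf x$ lies in $[0,2]$, where

$$
\operatorname{tri}(z)=4\sigma(z/2)-8\sigma(z/2-1/4)+8\sigma(z/2-1/2)-8\sigma(z/2-3/4).
$$

Realize the integer coefficients by repeating units. This takes 28 units per coordinate, each with at most two incoming weights, one shift and one outgoing weight. Since $\operatorname{tri}\ge0$, a second hidden layer of $d$ units outputs $\pi_j(\mathbf x)$ unchanged. Feed this layer into $\mathcal W_0$.

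*Part (c).* Add to the last hidden layer a unit with no incoming weights, shift $-1$ and outgoing weight $\theta$.

*Part (d).* A tent of height $1/(2M)$ is a signed sum of four ReLU units with shifts in $\Theta$, and uses at most 12 entries. Sum all tents in one unit. Then multiply by $2M\theta$ through at most $\log_2n$ doublings, each using four weights. The total size is at most $s/2+4\log_2n+1\le s$. $\square$

### Proof of Lemma A.2

We use the spectral-measure argument for toral expanders (see Burger, 1991), noting that it is uniform in $N$.

First let $\mathbb Eu=0$ and $\mathbb Eu^2=1$. The squared moduli of the Fourier coefficients of $u$ form a probability distribution on the nonzero tuples $(\mathbf k_1,\dots,\mathbf k_N)\in(\mathbb Z^d)^N$. Let $P_u$ be the induced law of the first nonzero $\mathbf k_i$.

Composition with $\mathbf A_j$ maps every $\mathbf k_i$ to $\mathbf A_j^\top\mathbf k_i$, which adds coordinate $j$ to coordinate $j+1$. Hence $P_{u\circ\mathbf A_j}$ is the image of $P_u$ under $\mathbf A_j^\top$. By Parseval's identity and Cauchy–Schwarz, for every $E\subseteq\mathbb Z^d\setminus\{0\}$,

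$$
|P_u(\mathbf A_j^\top E)-P_u(E)|\le\delta_j,\qquad\text{where }\delta_j^2=\mathbb E(u\circ\mathbf A_j-u)^2 .
$$

For some $j$, the set $E=\{\mathbf k\ne0:|k_j|=\max_l|k_l|\}$ has $P_u(E)\ge1/d$. On $(\mathbf A_j^\top)^{3l}E$, the ratio $k_{j+1}/k_j$ lies in $[3l-1,3l+1]$. These sets are therefore disjoint, and for some $1\le l\le2d$ one of them has mass at most $1/(2d)$. It follows that $1/(2d)\le3l\delta_j\le6d\delta_j$. After centering and rescaling, every square-integrable $u$ satisfies

$$
\operatorname{Var}(u)\le144\,d^4\sum_{j=1}^d\mathbb E(u\circ\mathbf A_j-u)^2 .
$$

Apply this inequality to $\mathbb I(u>z)$ and integrate over $z$. With $u'$ an independent copy of $u$,

$$
\mathbb E|u-\mathbb Eu|\le\mathbb E|u-u'|=2\int\operatorname{Var}\{\mathbb I(u>z)\}\,dz\le288\,d^4\sum_{j=1}^d\mathbb E|u\circ\mathbf A_j-u|.\qquad\square
$$

### Proof of Lemma A.3

Let $p$ be a subgradient at $v\in[-1,1]$. Subtracting the corresponding supporting line changes neither side of the claim. We may therefore assume $p=0$, $\Psi\ge0$ and $\Psi(v)=0$.

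Put $D=\Psi(\overline a)+\Psi(-\overline a)$. By convexity, $0\le\Psi\le D$ on $[-\overline a,\overline a]$, so $|\Lambda_+|\le D/(\overline a+\underline a)$.

Let $a_*=\max(\underline a,1)$ and $\eta=(\overline a-a_*)/(\overline a+1)$. Convexity between $v$ and $\pm\overline a$ gives $\Psi(\pm a_*)\le(1-\eta)\Psi(\pm\overline a)$. The function $z\mapsto\Psi(z)+\Psi(-z)$ is even and convex, hence nondecreasing on $[0,\infty)$. Therefore

$$
(\overline a+\underline a)(\Lambda_+-\Lambda_-)=D-\Psi(\underline a)-\Psi(-\underline a)\ge D-\Psi(a_*)-\Psi(-a_*)\ge\eta D .
$$

Thus $|\Lambda_+|\le(\Lambda_+-\Lambda_-)/\eta$, as claimed. $\square$
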